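# Near-Optimal Heap Search by Randomized Backtracking in Constant Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search trace made of forward moves and backtracks cannot jump between branches. We ask how much state it must carry to reach the nodes that best-first search would expand. The setting is the explorable heap selection problem of Karp, Saks and Wigderson (1986). A controller walks on a binary tree whose distinct keys increase along paths, may only compare keys, and must find the $n$-th smallest. For every fixed $\varepsilon>0$, we give a zero-error randomized controller that stores $O(1)$ keys and $O(\log n)$ bits besides its position. On any tree fixed in advance, it makes $O(n\log^{1+\varepsilon}n)$ expected moves. This is within a factor $\log^\varepsilon n$ of the known lower bound for that memory. The best previous algorithm stores $O(\log n)$ keys and makes $O(n\log^3 n)$ expected moves. We also give a deterministic controller with $O(\log n)$ keys and words that makes $O(n\log n)$ moves. For discrete thoughts and a fixed front end that proposes and compares them, a one-layer softmax Transformer executes either search exactly.

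## 1. Introduction

Tree-structured reasoning usually relies on an external program to decide which partial thought to extend (Yao et al., 2023). Fukushima and Suzuki (2026) show that a Transformer can take over this role for greedy search and reward-ordered depth-first search (DFS). Their controller moves to a child or returns to a parent. At bounded branching, each of its tokens holds a constant number of thought-sized blocks.

DFS only ranks siblings, so one wrong choice near the root can cost an entire subtree. The example in their Appendix E avoids this by making such errors very unlikely. Best-first search compares all open branches, but it needs a priority queue over the frontier and the ability to resume at any node.

Can a controller with only forward moves, backtracks and a constant number of registers reach the same nodes at nearly the same cost?

When scores worsen along every path, this is the problem that Karp et al. (1986) introduced to study branch-and-bound under storage limits. The known fast algorithms are recursive and keep threshold keys at every level of the recursion. To our knowledge, no bound of the form $n\,\mathrm{polylog}\,n$ was known with $o(\log n)$ memory.

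We show that constant memory suffices, at almost the optimal number of moves. A suspended recursive call need not store any key. It can reconstruct its state from the state of its subcall and $O(\log\log n)$ bits.

### 1.1. Contributions

**Near-optimal selection in constant memory.** Theorem 3.1 improves both the time and the memory of the best previous algorithm. Like that algorithm, it is randomized and assumes that the tree is fixed in advance.

**Deterministic selection in logarithmic memory.** Theorem 4.1 uses a different recursion and improves both parameters of the deterministic algorithm of Karp et al.

| Algorithm | Randomized | Keys and words | Moves |
|---|---|---|---|
| Karp et al. (1986) | no | $O(\log^{2.5}n)$ | $n\,e^{O(\sqrt{\log n})}$ |
| Karp et al. (1986) | yes | $O(\sqrt{\log n})$ | $n\,e^{O(\sqrt{\log n})}$ |
| Borst et al. (2025) | yes | $O(\log n)$ | $O(n\log^3n)$ |
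| **Theorem 3.1** | yes | $O(1)$ | $O(n\log^{1+\varepsilon}n)$ |
| **Theorem 4.1** | no | $O(\log n)$ | $O(n\log n)$ |

**Execution inside a Transformer.** For $d$-bit thoughts and a fixed front end, Theorem 5.1 realizes the first controller with one attention head and tokens of dimension $O(d+\log n)$. This is a representation result, with no claim about learning.

### 1.2. Related work

**Explorable heaps.** The closest work is that of Borst et al. (2025). We use two of their ideas: choosing the next region to explore at random, and bounding the expected total size of the subcalls by the size of the call. They also prove that selection with $s$ units of memory requires $\Omega(n\log_s n)$ expected time. Pietracaprina et al. (2015) achieve constant space per processor for branch-and-bound. Their time bound carries a factor of the tree height, which can be of order $n$.

**Threshold search.** Iterative deepening (Korf, 1985) can take quadratically many expansions. Helmert et al. (2019) bisect the numerical threshold, with an overhead proportional to the number of bits of precision. This already handles short integer scores. Our bounds are independent of precision and apply when only pairwise comparisons are available.

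**Selection in small space.** Random pivoting in read-only memory is classical (Munro and Raman, 1996). Our landmarks are in the spirit of deterministic symmetry breaking (Cole and Vishkin, 1986). They must also remain recognizable after whole subtrees are inserted around them.

**Transformers that search.** Kim et al. (2026) implement several tree-search policies with embedding dimension linear in the search budget. Ma and Sojoudi (2026) implement graph DFS with representations of size near-linear in the number of vertices. Our attention head is the backtracking head of Fukushima and Suzuki (2026).

## 2. Problem Formulation and Model Interface

### 2.1. Heaps and controllers

A *heap* is a finite or infinite rooted binary tree with distinct keys from a totally ordered set. Keys increase along every path from the root. The $n$ nodes of smallest key are the *$n$ best nodes*, and they are the first $n$ nodes that best-first search expands. We assume that there are at least $n$ nodes. The *selection problem* is to output the $n$-th smallest key.

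A controller starts at the root. It has key registers and words of $O(\log n)$ bits. In one *step* it can do one of the following:

- move to a child or to the parent;
- check which children exist, or which child the current node is;
- load the current key, or copy or compare key registers;
- add, subtract, compare, shift or bitwise combine words, or locate a word's highest set bit;
- draw a random word.

It cannot write on the tree. As in the earlier work, its position is not charged to memory. Logarithms are to base two.

### 2.2. Threshold tours

Each node $v$ has three *corners*: $(v,0)$ before its left subtree, $(v,1)$ between its subtrees, and $(v,2)$ after its right subtree. This orders all corners from left to right. The corner $(v,i)$ has the depth of $v$ and the key $(\mathrm{key}(v),i)$, compared lexicographically. A corner is stored by storing its key.

The *$\theta$-tour* is the sequence of corners with key at most $\theta$. It is the DFS walk with cutoff $\theta$, and it can be followed in either direction. For an interval $I=(a,z]$ of corners, define

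$$N_\theta(I)=\#\{c\in I:\mathrm{key}(c)\le\theta\},\qquad \mathrm{sel}(I,k)=\text{the $k$-th smallest key in }I.$$

We set $\mathrm{sel}(I,k)=\infty$ if $I$ has fewer than $k$ corners. The count $N_{<\theta}$ uses strict inequality.

If both ends of $I$ lie on the $\theta$-tour, a *pass* walks that tour through $I$ and returns. A pass stopped after $s+1$ corners decides whether $N_\theta(I)\le s$ in $O(s)$ steps, even when $\theta=\infty$.

## 3. Selection in Constant Memory

A recursive call receives an interval and a threshold. It raises the threshold until about $\Delta$ more corners of the interval lie below it. To do so, it cuts the interval into regions and advances randomly chosen regions by subcalls. Three ingredients remove the keys from the stack.

First, we cut only at *landmarks*. These corners can be recovered from an approximate position and a few bits, under any higher threshold (Appendix A).

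Second, every subcall starts from a key whose local rank is divisible by a suitable power of two. That rank has a short description, and the description lengths telescope along the stack. This gives a constant-memory algorithm with overhead $\log^6n$ (Appendix B).

Third, we use that algorithm only on intervals so small that its overhead is negligible. It serves as a subroutine of an approximate recursion that is much cheaper per level (Appendix C).

**Theorem 3.1 (Constant-memory selection).** *Let $B$ be a power of two with $2\le B\le\log n$. There is a randomized controller that always outputs the $n$-th smallest key and visits all $n$ best nodes. It uses $O(1)$ key registers and $O(\log\log n/\log B)$ words in the worst case. On every heap fixed in advance, its expected number of steps is*

$$O\big(nB^2\log n\,(\log\log n)^{O(1)}\big).$$

*In particular, for every fixed $\varepsilon>0$, it suffices to use $O(1)$ key registers, $O(1)$ words and $O(n\log^{1+\varepsilon}n)$ expected steps.*

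For constant memory, the lower bound of Borst et al. is $\Omega(n\log n)$. The exponent of the logarithm is therefore optimal for selection up to $\varepsilon$. Doubling $n$ gives the same upper bounds for finding a recognizable goal of unknown rank $n$.

## 4. Deterministic Selection

The deterministic controller keeps a lower threshold, an upper threshold and a position on the tour. Each call either raises the lower threshold or advances the position past a stretch with few corners below the upper threshold. The two kinds of progress add without loss, so two calls at one scale complete a call at twice that scale. The proof is in Appendix D.

**Theorem 4.1 (Deterministic selection).** *There is a deterministic controller with $O(\log n)$ key registers and words that visits all $n$ best nodes within $O(n\log n)$ steps. It outputs the $n$-th smallest key within $O(n\log n)$ moves.*

By the same lower bound, this is within a factor $O(\log\log n)$ of optimal for its memory, even among randomized controllers.

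## 5. Exact Autoregressive Execution

Consider a finite heap whose nodes carry thoughts in $\{0,1\}^d$, where a node's thought determines its key and its children. A fixed tokenwise front end supplies the children of the current thought and compares the keys of two designated thoughts. For the randomized controller, it also supplies $O(\log n)$ fresh random bits per generated token.

**Theorem 5.1 (Internal execution).** *Fix $\varepsilon>0$. For all $n$ and $d$, there is a Transformer over this front end with one softmax attention head in one layer, token dimension $O(d+\log n)$, and a constant-depth ReLU network of width $\mathrm{poly}(d,\log n)$. On every such heap with at least $n$ nodes:*

1. *Each generated token moves forward, backtracks or stays.*
2. *With probability at least $0.99$, the first $O(n\log^{1+\varepsilon}n)$ tokens visit all $n$ best nodes.*
3. *The rollout is unchanged if the context keeps only the latest token and the tokens that entered the nodes of the current path.*

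*With token dimension $O((d+\log n)\log n)$, no randomness is needed and $O(n\log n)$ tokens suffice.*

The proof is in Appendix E.

## 6. Conclusion

When keys increase along paths, a randomized backtracking controller with constant memory can reach the first $n$ nodes of best-first search with expected overhead $\log^{1+\varepsilon}n$. For discrete thoughts, its state fits in one token of dimension $O(d+\log n)$. We leave open whether the factor $\log^\varepsilon n$ can be removed, and whether a deterministic controller can achieve polylogarithmic overhead in constant memory.

## A. Tours, Pivots, and Landmarks

Tours have three elementary properties.

- **(T1)** Consecutive corners of a tour differ in depth by at most one. In $O(1)$ steps the controller can go from one to the other and find the least key between them.
- **(T2)** Every corner lying between two consecutive corners of a tour is at least as deep as both.
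- **(T3)** In a run of consecutive tour corners, at most three have the minimum depth.

For (T1) and (T2), a nonempty gap is either one omitted child subtree, or the remaining corners and subtrees of the node holding the threshold key. For (T3), two distinct nodes of equal depth are separated by a corner of their lowest common ancestor.

**Lemma A.1 (Random pivots).** *Suppose an unknown threshold splits $k$ keys into good keys below and bad keys above. Keep a good lower bound and a bad upper bound, and repeatedly test a uniformly random key strictly between them. For $1\le j\le k$, fewer than $j$ keys remain between the bounds after $O(1+\log(k/j))$ expected tests.*

*Proof.* With probability at least $1/2$, a test leaves at most three quarters of the remaining keys. □

Two passes draw a uniform key from a range. Hence, given $\theta$ with $k\le N_\theta(I)\le s$, *pivoting* finds $\mathrm{sel}(I,k)$ in $O(s\log 2s)$ expected steps and constant memory.

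**Lemma A.2 (Random elimination).** *Start with $k$ distinctly labeled objects. In each round, choose a remaining object uniformly and remove at least those whose label is no larger. The expected number of rounds is at most $1+\ln k$.*

*Proof.* The worst-case expectation for at most $k$ objects is bounded by the solution of $E_k=1+\frac1k\sum_{j<k}E_j$ with $E_0=0$. This is the $k$-th harmonic number. □

Fix an *outer interval* whose ends are kept in registers. The controller also keeps its current depth in one word.

A corner $c$ of depth $h$ is an *$m$-landmark* of the $\theta$-tour if, for some integer $\nu\ge0$:

- $2^\nu$ divides $h$;
- the $m$ tour corners on one side of $c$ are all deeper than $h$;
- the $m$ tour corners on the other side are all deeper than $h-2^\nu$.

A landmark is handled together with its scale $m$, its $\nu$ and its deeper side. Scales are powers of two. By convention, every tour corner is a $1$-landmark, and the outer ends are landmarks of every scale.

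Let $m(\ell)$ be the largest power of two with $4m(\log m+9)\le\ell$, or $1$ if there is none. This function is nondecreasing, and $m(\ell)=\Omega(\ell/\log2\ell)$.

**Lemma A.3 (Landmarks).**

*(a) An $m$-landmark remains one when $\theta$ increases or $m$ decreases.*

*(b) Let $c$ be an $m$-landmark within $s\ge m$ tour positions of a corner $o$. Given $\theta$ and $o$, it has a name of $O(\log(2s/m)+\log\log 4m+\log(\nu+2))$ bits. Encoding and decoding take $O(s)$ steps and constant memory.*

*(c) Let $\ell$ be a power of two. An interval with both ends on the $\theta$-tour can be cut into pieces of at most $\ell$ tour corners, all but the last having at least $\ell/4$. The new cut points are $m(\ell)$-landmarks with $\nu\le\log2\ell$. A deterministic constant-memory scan generates them in order, using $O(\ell)$ steps per piece.*

*Proof.* (a) By (T2), an inserted corner is at least as deep as both of its old neighbors. So both depth conditions persist.

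(b) The conventional cases are immediate. Otherwise, divide the tour into blocks of $m$ corners aligned at $o$. The name consists of $\log m$, the index of the block containing $c$, the value $\nu$, and the deeper side.

The minimum depth in that block lies in $(h-2^\nu,h]$. Rounding it up to a multiple of $2^\nu$ recovers $h$. If the deeper side is the left, $c$ is the first corner of the block with depth at most $h$. Otherwise it is the last.

(c) If at most $\ell$ corners remain, they form the last piece. Put $m=m(\ell)$. If $m=1$, cut after $\ell$ corners.

Otherwise, advance $\ell/2$ corners and inspect the next $4m+3$. By (T3), one of their shallowest corners, $c_0$, is adjacent to a run of $m$ deeper corners. By symmetry, suppose this run is on its left.

Inductively, let $c_\nu$ have depth $h$ divisible by $2^\nu$, with $m$ deeper corners on its left. If the $m$ corners on its right are all deeper than $h-2^\nu$, cut at $c_\nu$. If not, let $c'$ be the first of them with depth $h-2^\nu$, which exists by (T1). The $m$ corners to the left of $c'$ are deeper than $c'$. One of $c_\nu$ and $c'$ has depth divisible by $2^{\nu+1}$, and we take it as $c_{\nu+1}$.

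By (T1), the process stops once $2^\nu>m$. It stays within $m(\log m+9)\le\ell/4$ positions of its starting point and takes $O(\ell)$ steps. □

## B. A First Constant-Memory Algorithm

**Proposition B.1.** *Let the ends of $I$ be given, with the controller at one of them. Let $s\le n^{O(1)}$, and suppose that $\mathrm{sel}(I,s)$ exceeds the keys of both ends. Then $\mathrm{sel}(I,s)$ can be computed in $O(s\log^6 2s)$ expected steps with $O(1)$ key registers and words.*

*Proof.* Take $I$ as the outer interval. Let $\Lambda$ be the least power of two that is at least $\log4s$.

**The recursion.** A call $\mathrm{Exact}(I,r,\Delta)$ receives a key $\theta_0$ with $N_{\theta_0}(I)=r$ and returns $\tau=\mathrm{sel}(I,r+\Delta)$. Its *increment* $\Delta$ is a power of two, and its *size* is $r+\Delta$.

The outermost call takes $\theta_0$ to be the larger end key and $\Delta\in[s,2s)$. Its data stay in registers, and pivoting extracts $\mathrm{sel}(I,s)$ from its output. Every other call will satisfy

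$$\theta_0=\mathrm{sel}(I,r),\qquad \Delta\mid r.$$

Truncated passes handle the cases $\tau=\infty$ and $\Delta=1$. Otherwise, call a key of $I$ *good* if it is at most $\tau$. One truncated pass tests any key above $\theta_0$ for goodness. The value $\infty$ is bad.

Put $\eta=\max\{1,\Delta/\Lambda^2\}$. Use Lemma A.3(c), with threshold $\theta_0$ and $\ell=\eta$, to cut $I$ into *regions*. Set $\alpha=\theta_0$, and repeat the following round until $\alpha=\tau$.

1. Choose uniformly a region $J$ that contains a good key above $\alpha$.
2. Set $r'=N_{\theta_0}(J)+1$ and $\theta=\mathrm{sel}(J,r')$.
3. While $\theta$ is good, let $\delta$ be the largest power of two that divides $r'$ and is at most $\eta$. Replace $\theta$ by $\mathrm{Exact}(J,r',\delta)$, and $r'$ by $r'+\delta$.
4. Set $\alpha$ to the largest good key of $J$, found by pivoting below $\theta$.

For step 1, a pass lists the least key above $\alpha$ in each region. Pivoting finds the largest good key in this list, which identifies the eligible regions.

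No region is chosen twice. Label each region by its largest good key. At most $\Delta$ regions are eligible, so Lemma A.2 gives at most $\Lambda$ expected rounds.

**Time.** Suppose $J$ has $M_J$ good keys above $\theta_0$. All subcalls in its round except the last return good keys. Their increments, including the last, therefore sum to at most $M_J-1+\eta$. Since $\sum_JM_J=\Delta$, the expected sum over all rounds is at most

$$\Delta+\Lambda(\eta-1)\le(1+1/\Lambda)\Delta.$$

The recursion has depth $O(\Lambda/\log\Lambda)$. Hence the expected sum of increments at each depth is $O(s)$.

A subcall with $\delta<\eta$ at least doubles the largest power of two dividing $r'$. A round thus has at most $\Lambda+1+M_J/\eta$ subcalls. So a call has $O(\Lambda^2)$ subcalls in expectation, each of size at most $3\Delta$.

Each round and each subcall require $O(1)$ pivot searches, including the reconstruction described below. The expected work of a call, excluding its subcalls, is therefore $O(\Lambda^3)$ times its size. Charge this work to its parent. A parent with increment $\Delta$ receives expected charge $O(\Delta\Lambda^5)$. Summing over depths gives $O(s\Lambda^6)$.

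**Memory.** Consider a non-outermost call whose parent has increment $\Delta^+$ and parameter $\eta^+$. By induction and Lemma A.3, the ends of its interval $I$ are $m(\eta^+)$-landmarks under every threshold at least $\theta_0$.

Before starting a subcall on $J$ with input $\theta$, it pushes $\log\Delta$, $r/\Delta$, and the names of its two ends. The names refer to the $\theta$-tour and the left end of $J$. It discards everything else.

Since $\theta$ is good, both ends are within $r+\Delta\le3\Delta^+$ tour positions. Also $m(\eta^+)\ge\Delta^+/\Lambda^{O(1)}$, and we may reduce the scale to at most $r+\Delta$. So the names take $O(\log\Lambda)$ bits, and the whole frame takes

$$O\big(\log(\Delta^+/\Delta)+\log\Lambda\big)\text{ bits}.$$

Along the stack, the first terms telescope and the second terms sum to $O(\Lambda)$. The entire stack fits in $O(1)$ words.

The subcall returns $J$, $r'$, $\delta$ and its output key. Pivoting below that output recovers $\theta=\mathrm{sel}(J,r')$. The names then recover the ends of $I$. Pivoting below $\theta$ recovers $\theta_0=\mathrm{sel}(I,r)$, which determines the regions. The old value of $\alpha$ is not needed, because step 4 overwrites it. □

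## C. Proof of Theorem 3.1

The outer interval now runs from the first corner of the root to the last. Let $L=\Theta(\log n)$ be a power of two that exceeds both $\log24n$ and a sufficiently large constant.

### C.1. Calls and parameters

A call $\mathrm{Grow}(I,\theta_0,\Delta)$ has an increment $\Delta$ that is a power of two. It requires

$$r:=N_{\theta_0}(I)\le L^3\Delta.$$

Its size is $s=r+\Delta$. Put $\tau=\mathrm{sel}(I,s)$, and again call keys of $I$ *good* if they are at most $\tau$. The call returns $\infty$ if $\tau=\infty$. Otherwise it returns a good key $\theta'$ with

$$N_{\theta'}(I)\ge r+(1-1/L)\Delta.\tag{1}$$

Every call except the outermost also receives a *bookmark* $(W,k)$ with these properties:

- $W\subseteq I$, and $\theta_0=\mathrm{sel}(W,k)$ exceeds the keys of both ends of $W$;
- $k\le2\Delta/L^6$, and $k$ is a power of two times an integer that is at most $2L^{19}$;
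- the ends of $I$ and $W$ are landmarks of the $\theta_0$-tour with scale at least $\Delta/L^{10}$.

Given the bookmark, Proposition B.1 recomputes $\theta_0$ in $O(\Delta)$ expected steps.

A truncated pass detects $\tau=\infty$. If $\Delta<L^{27}$, the call computes $\tau$ by Proposition B.1 in $O(s\log^6L)$ expected steps. Otherwise put

$$\eta=\frac{\Delta}{L^2},\qquad\lambda=\frac{\Delta}{L^8},\qquad\xi=\frac{\Delta}{L^{15}},\qquad\gamma=\frac{\Delta}{L^{27}}.$$

Cut $I$ into $p$ regions, using threshold $\theta_0$ and $\ell=\eta$. Then

$$p\le 4L^5+1\le L^6,\qquad p\lambda\le\eta,\qquad(p+2)\xi\le\lambda.\tag{2}$$

Write $\rho_J(\alpha)$ for the number of good keys above $\alpha$ in an interval $J$.

### C.2. Looking ahead

Let $\theta_0\le\alpha\le\tau$, and let $\mathcal J$ consist of one region or of all regions. Cut each region of $\mathcal J$ into *cells*, using threshold $\alpha$ and $\ell=\lambda$. There are at most $4s/\lambda+p\le L^{12}$ cells.

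A *grid key* is a finite key $\mathrm{sel}(W,k)$, where $W$ is a cell and

$$\gamma\mid k,\qquad N_\alpha(W)<k\le N_\alpha(W)+\lambda.$$

Define $\mathrm{Look}(\mathcal J,\alpha)$ to be the largest good grid key, together with its pair $(W,k)$. If there is no good grid key, it is $\alpha$.

**Lemma C.1.** *The key $\alpha^*=\mathrm{Look}(\mathcal J,\alpha)$ is computable in constant memory and $O(s\log L)$ expected steps. For each $J\in\mathcal J$,*

$$\min\{\rho_J(\alpha),\lambda\}-\xi\;<\;N_{\alpha^*}(J)-N_\alpha(J)\;\le\;\rho_J(\alpha).\tag{3}$$

*Proof.* Apply Lemma A.1 to the $L^{O(1)}$ grid keys, starting from the bounds $\alpha$ and $\infty$. To count the grid keys between the current bounds, scan each cell under both bounds, stopping after $2\lambda+1$ corners. The total cost is $O(s+p\lambda)=O(s)$.

Draw one of the counted pairs $(W,k)$ uniformly. Proposition B.1 computes its key in $O(\lambda L^6)=O(s)$ expected steps, and a pass tests it. The expected number of tests is $O(\log L)$.

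In each cell $W$, consider the largest multiple of $\gamma$ not exceeding $N_\alpha(W)+\min\{\rho_W(\alpha),\lambda\}$. It is either at most $N_\alpha(W)$ or the rank of a good grid key. So the count in $W$ increases by more than $\min\{\rho_W(\alpha),\lambda\}-\gamma$. Summing over the cells of $J$ and using $L^{12}\gamma=\xi$ gives the lower bound. The upper bound holds because $\alpha^*\le\tau$. □

### C.3. The recursion

Set $\alpha=\theta_0$. For $t=1,2,\dots$, perform the following *phase*.

1. Compute $\alpha^*=\mathrm{Look}(\text{all regions},\alpha)$, and let
$$A_t=\{J:N_{\alpha^*}(J)-N_\alpha(J)\ge t\xi\}.$$
If $A_t$ is empty, return $\alpha$. Otherwise draw $J$ uniformly from $A_t$.
2. Compute $\theta=\mathrm{Look}(\{J\},\alpha)$. If $\theta=\alpha$, end the phase.
3. Put $x=N_\theta(J)-N_{\theta_0}(J)$ and $R=s-N_\theta(I)$. Let $\delta$ be the largest power of two not exceeding
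$$\max\big\{\eta,\ \min\{x/4,\ R/4,\ \Delta/B\}\big\}.$$
Compute $\theta'=\mathrm{Grow}(J,\theta,\delta)$.
4. If $\theta'$ is good, the subcall *succeeds*. Set $\alpha=\theta'$ and go to step 2.
5. Otherwise the subcall *fails*. Pivot on the keys of $J$ between $\theta$ and $\theta'$ until fewer than $\xi$ remain between the bounds. Set $\alpha$ to the lower bound and end the phase.

Each subcall is legal. We have $\eta\le\delta\le\Delta/B$ and $N_\theta(J)\le\eta+\Delta\le L^3\delta$. The pair $(W,k)$ from step 2 satisfies $k\le2\lambda\le2\delta/L^6$ and $k/\gamma\le2L^{19}$. Each end of $J$ or $W$ is either an end of $I$ or a landmark of scale at least $m(\lambda)\ge\Delta/L^{10}$. So $(W,k)$ is a bookmark.

**Lemma C.2.** *The call satisfies (1). It has at most $p$ phases that choose a region, and $O(\log L)$ in expectation. Each phase has $O(B+\log L)$ subcalls.*

*Proof.* Assume inductively that the subcalls satisfy (1). A successful subcall raises $x$ and lowers $R$ by at least $\delta/2\ge\eta/2$. Also $\delta\ge\frac12\min\{x/4,R/4,\Delta/B\}$.

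So each success gains $\Omega(\Delta/B)$ good keys, multiplies $x$ by at least $17/16$, or multiplies $R$ by at most $15/16$. Both $x$ and $R$ are at most $L^2\eta$, and each changes by at least $\eta/2$. This bounds the number of subcalls.

The key $\alpha$ never decreases. A phase ends with

$$\rho_J(\alpha)<\xi,\tag{4}$$

either by (3) in step 2 or by construction in step 5. Hence no region is chosen twice, and $t\le p+1$. By (2) and (3), at the start of phase $t$,

$$\{J:\rho_J(\alpha)\ge(t+1)\xi\}\ \subseteq\ A_t\ \subseteq\ \{J:\rho_J(\alpha)\ge t\xi\}.\tag{5}$$

It follows that $A_{t+1}\subseteq A_t$.

Label each region of $A_1$ by its $\xi$-th largest good key. By (4), choosing a region eliminates every region whose label is no larger. Lemma A.2 gives $O(\log L)$ expected phases.

When $A_t$ is empty, (2) and (5) show that fewer than $p\lambda\le\Delta/L$ good keys lie above $\alpha$. This is (1). □

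**Lemma C.3 (Almost no loss per level).** *The increments of the subcalls of a call have expected sum at most $(1+O(1/L))\Delta$.*

*Proof.* Put $M_J=\rho_J(\theta_0)$, so that $\sum_JM_J=\Delta$. Since $p\lambda<\Delta$, some region has $M_J\ge\lambda$. Among such regions, let $J^\star$ have the greatest $\lambda$-th largest good key. Denote that key by $\theta^\star$, and put

$$M=M_{J^\star},\qquad M'=\Delta-M,\qquad\kappa=(1-1/L)^{-1}.$$

Call a phase *early* if it starts with $\alpha<\theta^\star$.

In any other phase, every region has fewer than $\lambda$ good keys left. Then $R<\eta$, so the increments in that phase sum to at most $2\eta$.

In every early phase, $J^\star\in A_t$ by (5). Once $J^\star$ has been chosen, (4) shows that no early phase follows. Fix $J\ne J^\star$, and consider the first early phase that chooses one of $J$ and $J^\star$. It is at least as likely to choose $J^\star$ as $J$. Therefore $J$ is chosen in an early phase with probability at most $1/2$.

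Now consider an early phase on $J\ne J^\star$. Successful subcalls gain disjoint sets of good keys, so by (1) their increments sum to at most $\kappa M_J$. There is at most one failure, and its increment is at most $\eta+x/4\le\eta+M_J/4$.

For a phase on $J^\star$, suppose that $u$ good keys of $J^\star$ remain when a failing subcall starts. The successful increments sum to at most $\kappa(M-u)$. Since $R\le u+M'$, the failing increment is at most $\eta+(u+M')/4$. The phase therefore contributes at most $\kappa M+M'/4+\eta$. This bound also holds when there is no failure.

By Lemma C.2, the expected total is at most

$$\kappa M+\frac{M'}4+\frac12\Big(\kappa+\frac14\Big)M'+O(\eta\log L)\ \le\ \kappa\Delta+O(\eta\log L).$$

Substituting $\eta=\Delta/L^2$ proves the claim. □

### C.4. Memory and running time

Before the subcall in step 3, a call pushes:

- $\log\Delta$ and the phase number $t$;
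- the short description of its own bookmark rank $k$;
- the names of the ends of $I$ and of its own bookmark interval.

The names refer to the $\theta$-tour and the left end of $J$. Since $\theta_0<\theta\le\tau$, the four corners are still landmarks and lie within $s\le2L^3\Delta$ tour positions. Their scales are at least $\Delta/L^{10}$ and can be reduced to at most $s$. By Lemma A.3, the frame has $O(\log L)$ bits. The outermost call keeps its interval and input key in dedicated registers instead.

A subcall returns its interval and its input key along with its output. The caller then decodes the four names and recomputes $\theta_0$ from its bookmark. It recovers $r$ by a pass, and $\theta_0$ determines the regions. This takes $O(s)$ expected steps. The old value of $\alpha$ is not needed, because step 4 or step 5 overwrites it.

Increments fall by a factor of at least $B$ per level. The stack therefore has $O(L/\log B)$ frames and $O(L\log L/\log B)$ bits. The active call uses $O(1)$ registers and words. So does the algorithm of Proposition B.1, of which at most one copy runs at a time. All counters, including the depth, are at most $n^{O(1)}$. This proves the memory bound.

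Step 5 takes $O(\log L)$ expected passes by Lemma A.1. With Lemmas C.1 and C.2, the expected work of a call of size $s$, excluding its subcalls, is $sB(\log L)^{O(1)}$. This also covers the base case.

A call with increment $\Delta$ has $B(\log L)^{O(1)}$ subcalls in expectation, each of size at most $3\Delta$. Charging each call's work to its parent gives the parent an expected charge of $\Delta B^2(\log L)^{O(1)}$.

Start the outermost call with $\theta_0$ equal to the key of the root's last corner and with $\Delta\in[6n,12n)$. There are at most $L$ levels. By Lemma C.3, the expected sum of increments at each level is $O(n)$. The total expected work is therefore $nLB^2(\log L)^{O(1)}$.

The tour under the output has $O(n)$ corners in $I$, and at least $3n-1$ of them. Pivoting finds $\mathrm{sel}(I,3n-1)$ in $O(n\log n)$ expected steps. This is the key of the last corner of the $n$-th best node, and these passes visit all $n$ best nodes.

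For $\varepsilon\le1$, taking $B=\Theta(\log^{\varepsilon/3}n)$ gives the final assertion of the theorem. □

## D. Proof of Theorem 4.1

Append infinitely many virtual corners of key $-\infty$ after the last corner of the root. A counter simulates them.

A *state* is a triple $(\alpha,\beta,a)$ with $\alpha<\beta\le\infty$ and $a$ on the $\alpha$-tour. For a power of two $\ell\ge4$, its *window* $(a,e]$ ends at the $\ell$-th corner of that tour after $a$. A key $\theta\ge\alpha$ is *tame* if $N_\theta(a,e]\le2\ell$. A truncated pass tests this in $O(\ell)$ steps.

**Lemma D.1.** *There is a deterministic procedure $\mathrm{Step}_\ell$ that takes $O(\ell\log\ell)$ steps and uses $O(\log\ell)$ registers and words. It maps a state $(\alpha,\beta,a)$ to a state $(\alpha',\beta',a')$ with $\alpha\le\alpha'<\beta'\le\beta$ and $a'\ge a$, such that:*

1. *$\alpha'$ is tame, and either $\beta'=\beta$ or $\beta'$ is not tame;*
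2. *$N_{<\beta'}(a,a']\le2N_{\alpha'}(a,a']$;*
3. *$N_{\alpha'}(a,a']+\big(N_{\alpha'}(a,e]-\ell\big)\ge\ell/4$;*
4. *$N_\alpha(a,a']\le3\ell/4$.*

*Proof.* For $\ell=4$, let $\theta$ be the least key above $\alpha$ in the window, or $\infty$ if there is none. If $\theta<\beta$, return $(\theta,\beta,a)$. Otherwise, keep both thresholds and advance $a$ by one tour corner. All four properties hold.

For $\ell>4$, put $(\alpha_0,\beta_0,a_0)=(\alpha,\beta,a)$. For $i=1,2$, compute

$$(\alpha_i,\beta_i,a_i)=\mathrm{Step}_{\ell/2}(\alpha_{i-1},\beta_{i-1},a_{i-1}),$$

and denote the window of this subcall by $(a_{i-1},e_i]$. After each subcall, apply the first applicable rule. Tameness refers to the outer window.

- **(A)** If $\alpha_i$ is not tame, return $(\alpha_{i-1},\alpha_i,e_i)$.
- **(B)** If $\beta_i\ne\beta$ and $\beta_i$ is tame, return $(\beta_i,\beta,a)$.
- **(C)** If $i=2$ or $N_{\alpha_i}(a,a_i]\ge\ell/4$, return $(\alpha_i,\beta_i,a_i)$.

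Before subcall $i$, state $i-1$ satisfies properties 1 and 2, and $N_{\alpha_{i-1}}(a,a_{i-1}]<\ell/4$. This is trivial for $i=1$ and is verified below for $i=2$. Consequently $N_\alpha(a,e_i]<3\ell/4$. So the subwindow lies inside the window, and property 4 holds in every case.

*Rule (A).* Since $\alpha_{i-1}$ is tame, we have $\alpha_{i-1}<\alpha_i$, and property 1 holds. Property 2 holds on $(a,a_{i-1}]$ because $\alpha_i<\beta_{i-1}$. It holds on $(a_{i-1},e_i]$ because $\alpha_i$ is tame for the subcall. The subwindow contributes $\ell/2$ to property 3.

*Rule (B).* The key $\beta_{i-1}$ either equals $\beta$ or is not tame, so $\beta_i\ne\beta_{i-1}$. Hence $\beta_i$ is not tame for the subcall. The subwindow then has more than $\ell/2$ keys in $(\alpha,\beta_i]$, which gives property 3. Properties 1 and 2 are immediate.

*Neither (A) nor (B).* State $i$ satisfies property 1. Adding the inequalities for $(a,a_{i-1}]$ and $(a_{i-1},a_i]$ gives property 2, since the lower threshold has not decreased and the upper threshold has not increased. This also verifies the invariant for $i=2$.

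If (C) applies with $i=1$, property 3 is immediate. If $i=2$, the two advances cover disjoint intervals. The keys gained by the two subcalls lie in the disjoint ranges $(\alpha_0,\alpha_1]$ and $(\alpha_1,\alpha_2]$. Their two contributions of at least $\ell/8$ therefore add, giving property 3.

Each call starts and ends at its corner $a$ and stores $O(1)$ keys and counters. Apart from its subcalls, it makes $O(1)$ walks of length $O(\ell)$. Its running time satisfies $T(\ell)\le2T(\ell/2)+O(\ell)$. □

*Proof of Theorem 4.1.* Choose a power of two $\ell\in[24n,48n)$. Let $a$ be the root's first corner, let $\alpha$ be the key of its last corner, and let $\beta=\infty$.

The window contains all real corners after $a$, together with $\ell-2$ virtual ones. Let $R_\theta$ count the real corners after $a$ with key at most $\theta$. Then $\theta$ is tame exactly when $R_\theta\le\ell+2$.

If $\infty$ is tame, use it as the threshold. Otherwise run $\mathrm{Step}_\ell$. We claim that $R_{\alpha'}\ge\ell/8$.

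If $a'$ is real, the claim follows from property 3. Otherwise, let $P$ count the virtual corners up to $a'$. Property 4 gives $P\le3\ell/4$. Since $\beta'$ is not tame, property 2 gives

$$\ell+P\ \le\ N_{<\beta'}(a,a']\ \le\ 2(R_{\alpha'}+P),$$

and the claim follows again.

We now have a threshold whose tour has $O(n)$ corners and contains the $n$ best nodes. One pass visits them.

For exact selection, we use the algorithm of Greenwald and Khanna (2001). It is deterministic and comparison-based, reads $N$ keys once, and stores $O(\log N)$ keys and counters. It returns a key whose rank is within $N/4$ of a requested rank.

Apply it to the keys between the current bounds, requesting the median. A second pass determines the rank of the returned key and discards a constant fraction of the candidates. After $O(\log n)$ passes, the answer is known. □

## E. Proof of Theorem 5.1

Let $T$ be $100$ times the expected step bound of Theorem 3.1, so that $\log T=O(\log n)$. We simulate $T$ controller steps and then stay forever. Markov's inequality gives the stated success probability.

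A key register stores a thought, and the front end performs the comparisons. Each token contains the controller's memory, a time counter and a *record* of the current node. The record holds:

- the node's thought, and which child it is;
- the time at which the current visit entered it from its parent;
- the corresponding entry time of its parent.

Both times are zero at the root. Times are encoded by $\pm1$ vectors of length $O(\log T)$. All of this takes $O(d+\log n)$ coordinates.

A forward move creates a new record, a stay copies the current record, and a backtrack restores the parent's record. By induction, tokens with equal entry times carry identical records.

The attention score is $\frac12\ln(4T+4)$ times the inner product of the query's parent time with the source's entry time. The value is the source's record, written in $\{0,1\}$ coordinates into a zero scratch block.

A matching source always exists. Every other source has a score lower by at least $\ln(4T+4)$. During the simulation, the nonmatching sources therefore receive total weight at most $1/4$. With $\sigma$ denoting ReLU, the coordinatewise map

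$$y\mapsto\sigma(2y-\tfrac12)-\sigma(2y-\tfrac32)$$

recovers the parent's record exactly.

Every word operation of Section 2.1 has a constant-depth, polynomial-size circuit of unbounded fan-in AND, OR and NOT gates. The same holds for selecting among registers and records. ReLUs compute these gates exactly on Boolean inputs.

A constant-depth network can therefore perform one controller step, write the next record and clear the scratch block. Induction on time gives the exact rollout. Deleting tokens outside the current path, other than the latest, leaves a matching source and cannot violate the bound on nonmatching weight. This proves the assertion about the context.

For the deterministic controller, the same construction stores its $O(\log n)$ registers and words in each token and takes $T=O(n\log n)$. □
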